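# On Eventual Positivity of Uniformly Passive Signed Laplacians: Linear Time in the Distance under Doubling and Poincaré Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected signed Laplacian $L$ is positive semidefinite with corank one exactly when $e^{-tL}$ is eventually positive. In this paper, we prove a version of this equivalence that is uniform in the size of the network. For bounded degrees and $\rho(L)\le1$, a passivity margin, volume doubling and a Poincaré inequality are together equivalent to Gaussian bounds on $e^{-tL}$, and also on $(I-L)^k$. The lower bound holds once the time exceeds a constant multiple of one plus the distance. Under these three conditions, both matrices are positive after a time proportional to the diameter, and this order is optimal. The negative weights need not be small or sparse.

## I. Introduction

Negative edge weights describe repulsion between agents, antagonism in social groups, and capacitive lines in power grids. They deprive the Laplacian $L$ of two familiar properties: it may be indefinite, and $e^{-tL}$ may have negative entries. The first loss has been studied through effective resistances [1], and the second through eventual positivity [2], [3].

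Chen et al. [4] tied the two together. They characterized semidefiniteness by conductance matrices. They then proved in [4, Theorem 6] that three properties of an undirected signed Laplacian are equivalent: $L\ge0$ with corank one; $L=\rho(B)I-B$ with $B$ eventually positive; and $e^{-tL}$ is positive for all large $t$. This theorem has since been extended to pseudoinverses and weight-balanced digraphs [5], [6]. Eventual positivity also has an infinite-dimensional theory [7], and a threshold with polynomially many bits can be certified for a rational matrix [8].

These results rest on a dominant eigenvalue. For a Laplacian with $n$ nodes and spectral gap $\lambda_2$, that argument yields positivity after time $\lambda_2^{-1}\log n$. On a grid of diameter $D$, this is of order $D^2\log n$, by which time the agents have practically reached consensus. The argument says nothing about signs during the transient.

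For positive weights, the transient is well understood. Delmotte [9] proved that two-sided Gaussian bounds for a lazy random walk are equivalent to volume doubling and a Poincaré inequality. His proof uses the signs of the weights throughout, and the discrete regularity theory in [10] also assumes a sign condition. Fourier analysis handles signed kernels that are translation invariant [11]. We know of no published counterpart of Delmotte's theorem for signed weights.

In this paper, we establish such a counterpart for undirected graphs of bounded degree with $\rho(L)\le1$. The contributions are as follows.

(a) We strengthen the equivalence of [4, Theorem 6] to one with size-independent constants (Theorem 3). A passivity margin, doubling and the Poincaré inequality hold if and only if $(I-L)^k$, or equivalently $e^{-tL}$, has a Gaussian upper bound at all times and a Gaussian lower bound at all times beyond $C(1+\text{distance})$.

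(b) Under these three conditions, we reduce the positivity time from order $D^2\log n$ to order $D$. This order is optimal for every such graph in discrete time, and it is attained in continuous time. Without a uniform margin, the time can be as large as $cD^4$.

(c) Under the same conditions, we show that $(I-L)^k$ is exponentially close to a nonnegative combination of powers of a single stochastic matrix (Theorem 2). This is the step that produces exact signs far beyond the diffusive range.

Section II sets up the problem, and Section III collects preliminaries. Section IV adapts classical regularity methods to obtain the auxiliary estimates we need. The stochastic representation is constructed in Section V, and the main theorem is proved in Section VI. Section VII concludes.

*Notation:* Vectors are identified with functions on the nodes, and $u'$ is the transpose of $u$. We write $\delta_x$ for a unit vector, $\mathbf 1_S$ for an indicator, and $\operatorname{avg}_S$ for the mean over $S$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_p$ is the $\ell^p$ norm, and $\|u\|_S=\|\mathbf 1_Su\|$. The relations $\unrhd$ and $\rhd$ are entrywise, while $\ge$ between matrices is the semidefinite order. Entrywise positive and negative parts are denoted by $X_\pm$, so that $X=X_+-X_-$.

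## II. Problem Setup and Applications

### A. Signed Laplacians and positivity thresholds

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, degrees at most $\Delta$, and nonzero real edge weights $a_{xy}$. Its signed Laplacian is defined by
$$u'Lv=\sum_{(x,y)\in\mathcal E}a_{xy}(u_x-u_y)(v_x-v_y).$$
Throughout, time is scaled so that the spectral radius satisfies $\rho(L)\le1$, and $B=I-L$. In particular, $|a_{xy}|\le1$. With $|\nabla u|_x^2=\frac12\sum_{y\sim x}(u_x-u_y)^2$, we have
$$|u'Lv|\le\sum_x|\nabla u|_x|\nabla v|_x.\tag{1}$$

Let $d(x,y)$, often shortened to $d$, be the number of edges on a shortest path, regardless of signs. Let $D$ be the diameter, $\Omega(x,r)=\{y:d(x,y)\le r\}$, and $V(x,r)=|\Omega(x,r)|$. For $0<\varepsilon\le1\le\kappa$, consider the following conditions, each required for all $u$, $x$ and $r>0$.

- **(M)** *Passivity margin:* $u'Lu\ge\varepsilon\|\nabla u\|^2$.
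- **(D)** *Volume doubling:* $V(x,2r)\le\kappa V(x,r)$.
- **(P)** *Poincaré inequality:* $\|u-\operatorname{avg}_{\Omega(x,r)}u\|^2_{\Omega(x,r)}\le\kappa r^2\|\nabla u\|^2_{\Omega(x,\kappa r)}$.

For one fixed graph, (D) and (P) always hold for some $\kappa$, and (M) holds for some $\varepsilon$ exactly when $L\ge0$ with corank one. For grids and tori of fixed dimension, with arbitrary additional edges of bounded length, $\kappa$ is independent of the size.

**Definition 1.** A family $H_t$, indexed by the positive integers or the positive reals, is *Gaussian with constant $A\ge1$* if, for all $x,y$,
$$|H_t(x,y)|\le\frac{A}{V(x,\sqrt t)}\exp\Big(-\frac{d^2}{A(t+d)}\Big)\quad\text{for all }t,\tag{G1}$$
$$H_t(x,y)\ge\frac1{A\,V(x,\sqrt t)}\exp\Big(-\frac{Ad^2}t\Big)\quad\text{for }t\ge A(1+d).\tag{G2}$$

Let $k_0$ be the least integer such that $B^k\rhd0$ for all $k\ge k_0$. Let $t_0$ be the infimum of the times after which $e^{-tL}\rhd0$. We address two questions.

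1) How large are $k_0$ and $t_0$ when $\varepsilon,\kappa$ are fixed and the network grows?
2) Which signed Laplacians generate Gaussian families with a size-independent constant?

### B. Margins from conductance matrices

Condition (M) can be checked with the multiport test of [4]. Take the edges of a spanning forest of the negative subgraph as ports, and let $Y^+,Y^-$ be the conductance matrices of the positive and negative subnetworks. By [4, Theorem 3], $L\ge0$ if the positive subgraph is connected and $Y^+>-Y^-$.

Apply this test with the positive weights multiplied by $1-\theta$, where $0<\theta<1$. Then $(1-\theta)Y^+>-Y^-$ implies $L\ge\theta L_{\rm pos}$, where $L_{\rm pos}$ is the Laplacian of the positive subgraph. Suppose also that the positive weights are at least $a$, and that the ends of each negative edge are joined by a positive path of at most $\ell$ edges. The Cauchy–Schwarz inequality along these paths gives (M), with $\varepsilon$ depending only on $\theta,a,\ell,\Delta$.

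### C. Consensus with repelling interactions

Under the protocol $\dot\xi=-L\xi$, a state can leave the interval spanned by the initial states. The threshold $t_0$ bounds the duration of such excursions. Under (M), (D) and (P), we shall also show that their size decays at a rate independent of $n$, although the consensus rate tends to zero as $n$ grows.

## III. Preliminaries: Analysis on Signed Graphs

In Sections III–V we assume (M), (D) and (P). Positive constants $c,C$ may change from line to line and, unless otherwise stated, depend only on $\varepsilon,\kappa$.

Condition (D) bounds the degrees. It also gives $\nu\ge2$ such that, for $0<r\le R$,
$$V(y,R)\le C\Big(\frac{R+d(x,y)}r\Big)^\nu V(x,r),\qquad V(x,R)\le C(1+R)^\nu.\tag{2}$$
We use (2) freely. A *cutoff* $\chi$ takes values in $[0,1]$ and satisfies $|\nabla\chi|\le C/\ell$, where $\ell$ is the width of its transition region.

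Lemmas 1, 2 and 5 are also needed for countable connected graphs with $|a_{xy}|\le1$. In that case, (M) is required for finitely supported vectors.

**Lemma 1 ([12], [13]).** There exist $1<q<2<p$ and $\Lambda\ge1$, depending only on $\kappa$, such that for $\Omega=\Omega(x,r)$,
$$\big(\operatorname{avg}_\Omega|u-\operatorname{avg}_\Omega u|^p\big)^{1/p}\le Cr\big(\operatorname{avg}_{\Omega(x,\Lambda r)}|\nabla u|^q\big)^{1/q}.\tag{3}$$
Moreover, $u^*_x=\sup_r(\operatorname{avg}_{\Omega(x,r)}|\nabla u|^q)^{1/q}$ satisfies
$$\|u^*\|\le C\|\nabla u\|,\qquad |u_x-u_y|\le C\,d(x,y)(u^*_x+u^*_y).$$

Keith and Zhong [12] show that on a complete doubling space, a Poincaré inequality with exponent 2 implies one with an exponent $q<2$, quantitatively. Taking $q$ close to 2, Theorems 5.1 and 3.2 of [13] and the maximal theorem give the lemma. These results are applied to the space obtained by replacing each edge by a unit interval, with $u$ interpolated linearly. That space inherits (D) and (P), because the degrees are bounded and the squared oscillation on an edge is at most the energy on it. See also [14, Proposition 1.10].

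**Lemma 2.** For every $u$ and every finitely supported $\chi$,
$$\varepsilon\|\nabla(\chi u)\|^2\le(\chi^2u)'Lu+\sum_xu_x^2|\nabla\chi|_x^2.\tag{4}$$

*Proof.* Expanding edge by edge gives $(\chi u)'L(\chi u)=(\chi^2u)'Lu+\sum_{\mathcal E}a_{xy}u_xu_y(\chi_x-\chi_y)^2$. Apply (M) and $2|u_xu_y|\le u_x^2+u_y^2$. ∎

**Lemma 3.** If $f$ is supported in $S$, then $\|B^kf\|_{\{d(\cdot,S)\ge\ell\}}\le2e^{-\ell^2/(2k)}\|f\|$.

*Proof.* This is Carne's argument [15], which does not use signs. Let $\mathsf T_m$ be the Chebyshev polynomials and $X$ a sum of $k$ independent fair signs. Then $B^k=\mathbb E\,\mathsf T_{|X|}(B)$. The matrix $\mathsf T_m(B)$ has norm at most one and enlarges supports by distance at most $m$. Finally, $\Pr(|X|\ge\ell)\le2e^{-\ell^2/(2k)}$. ∎

The last preliminary is the usual chaining argument.

**Lemma 4.** Let $r\ge6$, and let $X_1,\dots,X_m\unrhd0$ satisfy $X_i(x,y)\ge a/V(x,r)$ whenever $d\le r$. Then $(X_1\cdots X_m)(x,y)\ge(ca)^m/V(x,r)$ whenever $d\le mr/6$.

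*Proof.* Choose $x=x_0,\dots,x_m=y$ with consecutive distances at most $r/3$. In the matrix product, keep only the intermediate nodes $z_i\in\Omega(x_i,r/3)$, and use $V(z_i,r)\le CV(x_i,r/3)$. ∎

## IV. Signed Laplacians at the Diffusive Scale

For a time $T$ and $K>0$, define
$$E_K(x,y)=\frac{e^{-Kd(x,y)/\sqrt T}}{V(x,\sqrt T)}.$$
By (2), the row sums of $E_1$ are at most $C$.

**Theorem 1.** Under (M), (D) and (P), the following statements hold.

(a) $|B^k(x,y)|\le Ce^{-cd^2/k}/V(x,\sqrt k)$ for all $k\ge1$.

(b) Given $K,\eta>0$, we have $B^T\unrhd-\eta E_K$ for all large even $T$.

(c) Given $M\ge1$, there is $c_M>0$ such that $B^T(x,y)\ge c_M/V(x,\sqrt T)$ for $d\le M\sqrt T$ and all large $T\in\{j!:j\ge4\}$.

The constants and thresholds depend only on $\varepsilon,\kappa$ and the given parameters.

Two lemmas precede the proof.

### A. Harmonic vectors

The first lemma follows De Giorgi's method, in the metric-space form of [16]. Negative edges create an error at each level set, which we control by Lipschitz truncation [17]. The passage from large scales to all scales follows [18].

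**Lemma 5.** There is $\alpha\in(0,1]$, depending only on $\varepsilon,\kappa$, with the following property. If $R\ge1$, $Lu=0$ on $\Omega(x_0,R)$, and $\operatorname{avg}_{\Omega(x_0,R)}u^2\le1$, then
$$|u_{x_0}|\le C,\qquad|u_x-u_{x_0}|\le C\big(d(x,x_0)/R\big)^\alpha\quad\text{for }d(x,x_0)\le R/2.$$

*Proof.* Write $\Omega_s=\Omega(x_0,sR)$ and $V=|\Omega_1|$. We first find $\theta\in(0,1/8]$ and $R_0$ such that
$$\min_{m\in\mathbb R}\operatorname{avg}_{\Omega_\theta}(u-m)^2\le1/4\qquad\text{if }R\ge R_0.\tag{5}$$
Consider any sequence of graphs and vectors satisfying the hypotheses with the same $\varepsilon,\kappa$, whose $i$th member has $R\ge2^i$. The symbol $o(\cdot)$ refers to this sequence.

*Step 1: Level sets carry little energy.* Let $w=\chi u$, where the cutoff $\chi$ equals one on $\Omega_{1/2}$ and vanishes off $\Omega_{3/4}$. By (4) and (3), $\|\nabla w\|^2\le CV/R^2$ and $\|w\|_p^p\le CV$. For $g=w^*+|w|/R$, Lemma 1 gives
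$$\sum_{\lambda\in2^{\mathbb Z}}\lambda^2|\{g>\lambda\}|\le C\|g\|^2\le CV/R^2.$$
The number of dyadic $\lambda\in[R^{-3/4},R^{-1/2}]$ tends to infinity. For one of them, therefore, $Z=\{g>\lambda\}$ satisfies $\lambda^2|Z|=o(V/R^2)$. In particular, $|Z|=o(V)$.

Off $Z$, the vector $w$ is $C\lambda$-Lipschitz and bounded by $\lambda R$. Extend this restriction to a vector $v$ with the same two bounds. Then $z=w-v$ is supported in $Z$. If $\hat Z$ is the set of nodes within distance one of $Z$, we have
$$\|\nabla v\|^2_{\hat Z}=o(V/R^2),\qquad\|\nabla z\|^2\le CV/R^2,$$
$$\|z\|\le\|w\|_p|Z|^{1/2-1/p}+\lambda R|Z|^{1/2}=o(V^{1/2}).$$
Let $\zeta$ be a cutoff equal to one on $\Omega_{1/3}$ and zero off $\Omega_{2/5}$. On its support, $Lz=-Lv$. By (4) and (1),
$$\varepsilon\|\nabla(\zeta z)\|^2\le\|\nabla(\zeta^2z)\|\,\|\nabla v\|_{\hat Z}+CR^{-2}\|z\|^2=o(V/R^2).$$

Call an edge inside $\Omega_{1/3}$ *steep* if $|u_x-u_y|>R^{-1/3}$. For large $R$, such an edge has $|u_x-u_y|\le2|z_x-z_y|$. Hence the sum of $(u_x-u_y)^2$ over the steep edges is $o(V/R^2)$.

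Let $J(h)$ be the sum of $(u_x-u_y)^2$ over the edges inside $\Omega_{1/3}$ for which $h$ lies strictly between $u_x$ and $u_y$. The edges that are not steep contribute at most $CR^{-1/3}V/R^2$ to $\int J(h)\,dh$. Since $R^{-1/3}$ is summable along the sequence, $J(h)=o(V/R^2)$ for almost every $h$. Call these levels *good*.

*Step 2: A local upper bound.* Fix a nonprincipal ultrafilter, and let $[f]_s$ be the limit of $\operatorname{avg}_{\Omega_s}f$ along it. Let $h$ be good, $f=(u-h)_+$, and $0<s<r\le\min\{2s,1/4\}$. Take a cutoff $\chi$ equal to one on $\Omega_{(2s+r)/3}$ and zero off $\Omega_{(s+2r)/3}$.

On $\Omega_1$ we have $Lf=L(u-h)_-$. Since $f$ and $(u-h)_-$ have disjoint supports, $|(\chi^2f)'Lf|\le J(h)$. Applying (4) to $f$ and (3) to $\chi f$ yields
$$[R^2|\nabla f|^2]_s+r^{-2}[f^p]_s^{2/p}\le C(r-s)^{-2}[f^2]_r.\tag{6}$$
The bound on the second term extends to every $h$ by continuity.

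Define $m_+(r)=\inf\{h:[(u-h)_+^2]_r=0\}$ and $m_-(r)=\sup\{h:[(u-h)_-^2]_r=0\}$. For $\ell>0$, put
$$h_j=h+\ell(1-2^{-j}),\qquad r_j=\tfrac r2(1+2^{-j}),\qquad y_j=\ell^{-2}[(u-h_j)_+^2]_{r_j}.$$
Since $(u-h_{j+1})_+^2\le(2^{j+1}/\ell)^{p-2}(u-h_j)_+^p$, inequality (6) gives $y_{j+1}\le C4^{pj}y_j^{p/2}$. Thus $y_j\to0$ if $y_0\le c$, and so
$$m_+(r/2)\le h+C[(u-h)_+^2]_r^{1/2}\qquad(r\le1/4).\tag{7}$$
The same applies to $-u$. The function $\omega=m_+-m_-$ is nonnegative and nondecreasing, and (7) gives $\omega(1/8)\le C$.

*Step 3: Decay of the oscillation.* Let $2\Lambda r\le1/8$ and $m=m_+(2\Lambda r)$, and suppose $\bar\omega=\omega(2\Lambda r)>0$. Changing the sign of $u$ if necessary, we may assume $[\mathbf 1_{u\le m-\bar\omega/2}]_r\ge1/2$. For $j\ge1$, choose good levels $h_j$ with $4^{-j}\bar\omega\le m-h_j\le2\cdot4^{-j}\bar\omega$. Put
$$f_j=\min\{(u-h_j)_+,\,h_{j+1}-h_j\},\qquad S_j=\{|\nabla f_j|>0\}.$$
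In the limit, $f_j$ vanishes on at least half of $\Omega_r$. Hence (3), Hölder's inequality and (6) give
$$\tfrac124^{-j}\bar\omega\,[\mathbf 1_{u\ge h_{j+1}}]_r\le[f_j]_r\le C4^{-j}\bar\omega\,[\mathbf 1_{S_j}]_{\Lambda r}^{1/q-1/2}.$$

At a node of $S_j\cap S_l$ with $l\ge j+2$, we have $|\nabla u|\ge c4^{-j}\bar\omega$. There are only $o(V)$ such nodes in $\Omega_{\Lambda r}$. Consequently $\sum_j[\mathbf 1_{S_j}]_{\Lambda r}\le2$. Choosing the best $j\le N$ gives
$$[\mathbf 1_{u\ge h_{N+1}}]_r\le CN^{1/2-1/q}.$$
Also $[(u-h)_+^2]_r\le(m-h)^2[\mathbf 1_{u\ge h}]_r$ for $h<m$. For a large constant $N$, inequality (7) at the level $h_{N+1}$ therefore gives $m_+(r/2)\le(m+h_{N+1})/2$. Hence
$$\omega(r/2)\le(1-4^{-N-2})\,\omega(2\Lambda r).$$
By iteration, $\omega(\theta)\le1/4$ for some $\theta$ independent of the sequence. Then $[(u-m_-(\theta))^2]_\theta\le1/16$, so the sequence cannot consist of counterexamples to the inequality in (5). This proves (5).

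*Step 4: All scales.* Let $\sigma(x,r)$ be the standard deviation of $u$ on $\Omega(x,r)$, for $x\in\Omega_{1/2}$ and $r\le R/2$. By (5), $\sigma(x,\theta r)\le\sigma(x,r)/2$ when $r\ge R_0$. Moreover, $\sigma(x,R/2)\le C$, and $\sigma(x,r)=0$ for $r<1$. Together with doubling, this gives $\sigma(x,r)\le C(r/R)^\alpha$.

Summing over dyadic radii yields $|u_x-\operatorname{avg}_{\Omega(x,r)}u|\le C(r/R)^\alpha$, and hence $|u_x|\le C$. For $d=d(x,x_0)\le R/4$, comparing the means over $\Omega(x,d)\subset\Omega(x_0,2d)$ proves the second assertion. For larger $d$, it follows from boundedness. ∎

### B. Columns of the powers

Elliptic regularity is known to control heat kernels [19]. We use the device of taking a product with a line; compare [20]. Write $\phi_x^k=B^k\delta_x$.

**Lemma 6.** Let $k\ge1$, $V=V(x,\sqrt k)$, $d(x,y)\le\sqrt k$ and $m\ge0$. Then
$$c/V\le\|\phi_x^k\|^2\le C/V,\qquad\|\phi_x^k-\phi_y^k\|\le C(d/\sqrt k)^\alpha V^{-1/2},\tag{8}$$
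$$\|\phi_x^k\|_{\{d(x,\cdot)\ge m\sqrt k\}}\le Ce^{-cm^2}V^{-1/2},\tag{9}$$
$$\|\phi_x^k\|_1\le C,\qquad\|\phi_x^k-\phi_y^k\|_1\le C(d/\sqrt k)^{\alpha/2}.\tag{10}$$

*Proof.* Form $\mathbb G\times\mathbb Z$, giving weight one to the edges in the new direction. It satisfies (M) and (D), with constants controlled by $\varepsilon,\kappa$. It also satisfies (P), because the variance on a product set is at most the sum of the averaged variances in the two coordinates.

For $\|f\|=1$, set $U(\cdot,j)=\mathsf T_{|j|}(I+L/2)B^kf$. By the Chebyshev recurrence, the Laplacian of the product annihilates $U$. For $0\le\lambda\le1$,
$$0\le\mathsf T_{|j|}(1+\lambda/2)(1-\lambda)^k\le e^{|j|\sqrt\lambda-k\lambda}\le e^{j^2/(4k)}.$$
So the mean of $U^2$ on the ball of radius $2\sqrt k$ about $(x,0)$ is at most $C/V$. Since $U(x,0)=f'\phi_x^k$, Lemma 5 gives both upper bounds in (8).

For $m\ge2$ and $0<\sigma\le1$, compare $\phi_x^k$ with $B^k\mathbf 1_S/|S|$, where $S=\Omega(x,\sigma\sqrt k)$. By these upper bounds and Lemma 3, the left side of (9) is at most
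$$C\big(\sigma^\alpha+\sigma^{-\nu/2}e^{-m^2/8}\big)V^{-1/2}.$$
The choice $\sigma=e^{-m^2/(8\nu)}$ proves (9). The case $m<2$ is immediate.

Now apply the Cauchy–Schwarz inequality on annuli of width $\sqrt k$. With (9), this gives the first bound in (10). With the geometric mean of (8) and (9), it gives the second. It also shows that the $\ell^1$ mass of $\phi_x^k$ outside $\Omega(x,C\sqrt k)$ is at most $1/2$. The entries of $\phi_x^k$ sum to one, so $1/2\le CV^{1/2}\|\phi_x^k\|$. ∎

*Proof of Theorem 1.* (a) The case $k=1$ is clear. Otherwise write $B^k(x,y)=(\phi_x^{\lfloor k/2\rfloor})'\phi_y^{\lceil k/2\rceil}$. Every node is at distance at least $d/2$ from $x$ or from $y$, so (9) and (2) give the claim.

(b) By (a), it suffices to treat $d(x,y)\le M\sqrt T$ for some $M=M(K,\eta)$. In this part, constants may depend on $M$. Put $V=V(x,\sqrt T)$, fix $0<\sigma<1/2$, and define
$$u^0=\Big(1-\frac{d(y,\cdot)}{\sigma\sqrt T}\Big)_+,\qquad u^j=B^ju^0.$$
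For large $T$, the energy $e_0=(u^0)'Lu^0$ is at most $CV/(\sigma^2T)$. By (10), $\|u^j\|_\infty\le C$ and $\|\nabla u^j\|_\infty\le C(j+1)^{-\alpha/4}$. The spectral theorem and (M) give $\|\nabla u^j\|^2\le e_0/\varepsilon$ and $\sum_j\|Lu^j\|^2\le e_0$.

Let $\Phi(s)=s_-^4$ and $\Psi(s)=\sqrt3\,s_-^2$, so that $\Phi''=(\Psi')^2$. For real $a,b$,
$$(a-b)(\Phi'(a)-\Phi'(b))-(\Psi(a)-\Psi(b))^2=\tfrac12\int_b^a\!\!\int_b^a(\Psi'(s)-\Psi'(t))^2\,ds\,dt,$$
and this lies in $[0,(a-b)^4]$. Applying $L\ge0$ to the vector $\Psi(u)$, we obtain
$$\sum_z\Phi'(u_z)(Lu)_z\ge-\sum_{(z,w)\in\mathcal E}(u_z-u_w)^4.$$
Taylor's formula for the step $u^{j+1}=u^j-Lu^j$ now gives
$$\sum_z(u_z^T)_-^4\le C\sum_{j<T}\Big((j+1)^{-\alpha/2}e_0+\|Lu^j\|^2\Big)\le C\sigma^{-2}T^{-\alpha/2}V.$$

Both $\|u^0\|_1$ and $V(x,\sigma\sqrt T)$ are at least $c\sigma^\nu V$. Hence the mean of $u^T/\|u^0\|_1$ over $\Omega(x,\sigma\sqrt T)$ is at least $-C_\sigma T^{-\alpha/8}/V$. This mean is a convex combination of entries $(\phi_z^{T/2})'\phi_w^{T/2}$ with $d(z,x),d(w,y)\le\sigma\sqrt T$. By (8), each is within $C\sigma^\alpha/V$ of $B^T(x,y)$. Therefore
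$$V\,B^T(x,y)\ge-C\sigma^\alpha-C_\sigma T^{-\alpha/8}.$$
Choose $\sigma$ small and then $T$ large.

(c) By (8), there is a constant $c_0\in(0,1]$ such that $B^k(x,y)\ge c/V(x,\sqrt k)$ for even $k$ and $d\le c_0\sqrt k$. Fix an integer $m\ge(6M/c_0)^2$. For a large factorial $T$, the number $k=T/m$ is even. With $X=B^k$, Lemma 4 gives
$$(X_+)^m(x,y)\ge c^m/V(x,\sqrt k)\qquad(d\le M\sqrt T).$$
The symmetric matrix $X_+$ has row sums at most $C$ and entries at most $C/V(x,\sqrt k)$. By (b), $X_-$ satisfies the same bounds with $o(1)$ in place of $C$, uniformly as $T\to\infty$. So each of the other $2^m-1$ terms of $(X_+-X_-)^m(x,y)$ is $o(1)/V(x,\sqrt k)$. This proves (c). ∎

## V. Signed Laplacians and Stochastic Matrices

Theorem 1 determines signs only at distances of order $\sqrt T$. Reaching distances of order $T$ requires a growing number of chaining steps, and the error bounds then exceed the main term. We avoid this by chaining a different matrix, which has no negative entries.

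**Theorem 2.** Under (M), (D) and (P), there is a symmetric stochastic matrix $Q$, commuting with $L$, with the following properties.

(a) The family $Q^j$ satisfies (G2) with $A\le C$.

(b) For each $k\ge C$, there are numbers $\gamma_j\ge0$, indexed by $ck\le j\le Ck$, such that
$$\Big\|B^k-\sum_j\gamma_jQ^j\Big\|\le Ce^{-ck}.$$

The matrix $Q$ is built from $P=B^T$ for a large factorial $T$. A resolvent term covers the negative entries of $P$, and a quadratic term supplies the concavity that makes the $\gamma_j$ nonnegative.

### A. A positive resolvent

The next lemma uses a factorization in the spirit of Lorenz's criterion for inverse positivity [21].

**Lemma 7.** There are constants $K,\sigma>0$, independent of $T$, such that $G=P(2I-P)^{-1}$ satisfies $G\unrhd\sigma E_K$ for all large factorials $T$.

*Proof.* Write $r=\sqrt T\ge4$ and $E=E_K$. Suppose $d(x,y)\ge r$, and let $w$ lie on a shortest path from $y$ to $x$ at distance $\lfloor r\rfloor$ from $y$. Every $z\in\Omega(w,r/4)$ has $d(x,z)\le d(x,y)-r/2$ and $d(y,z)\le2r$. By Theorem 1(c), the entries $P(y,z)$ at these nodes are positive and sum to at least $c$. Hence, for a large constant $K$,
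$$(EP_+)(x,y)\ge ce^{K/2}E(x,y)\ge4E(x,y)\qquad(d\ge r).$$

Let $\sigma=c_1/3$, where $c_1$ is the constant of Theorem 1(c) for $M=1$. Theorem 1(b), applied with $K+1$, shows that for large $T$ we have $\sigma E\unrhd P_-$ and
$$(EP_-)(x,y)\le E(x,y)\sum_ze^{Kd(y,z)/r}P_-(y,z)\le E(x,y).$$

Define $W=\frac12(P+\sigma EP-2\sigma E)$. Where $d\ge r$, the entry of $2W$ is at least $(-1+4-1-2)\sigma E(x,y)=0$. Where $d<r$, it is at least $(c_1-3\sigma)E(x,y)=0$. So $W\unrhd0$. Its row sums are at most $1/2$, since $P\mathbf 1=\mathbf 1$. Finally, $(I+\sigma E)(I-P/2)=I-W$, which gives
$$I+G=(I-P/2)^{-1}=\sum_{j\ge0}W^j(I+\sigma E)\unrhd I+\sigma E.\qquad∎$$

### B. Expansion with nonnegative coefficients

The following scalar lemma is proved by the saddle point method. See [22] for its use in proving positivity of coefficients of large powers.

**Lemma 8.** Let $F:[0,1]\to[0,1]$ be nondecreasing and analytic at $1$, with $F(1)=1$. Suppose $\varphi(\theta)=\log F(e^\theta)$ satisfies $\varphi'(0)>0>\varphi''(0)$, and put $\mu=1/\varphi'(0)$. Then, for every large real $t$, there are $\gamma_j\ge0$, indexed by $\mu t/2\le j\le2\mu t$, such that
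$$\sup_{0\le z\le1}\Big|z^t-\sum_j\gamma_jF(z)^j\Big|\le Ce^{-ct}.$$
Here the constants depend only on $F$.

*Proof.* Let $\psi$ be the local inverse of $\varphi$. Then $\psi(0)=0$, $\psi'(0)=\mu$ and $b=\psi''(0)>0$. Choose $\delta<1$ so that $\psi$ is holomorphic near the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le\delta$, with $|\psi''-b|\le b/2$. On this square, Taylor's formula gives
$$\operatorname{Re}\psi(s+i\xi)\le\psi(s)-b\xi^2/4,\qquad0\le\psi(s)-\mu s\le3bs^2/4.\tag{11}$$
Fix $s_0=\min\{\delta/6,\mu/(2b)\}$. Let $J$ be the set of integers $j$ with $|j-\mu t|\le bs_0t$. For $j\in J$, define the real numbers
$$\gamma_j=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{t\psi(w)-jw}\,dw,$$
and set $\gamma_j=0$ otherwise. The contour can be replaced by the polygonal path $\Gamma_a$ through $-i\delta$, $a-i\delta$, $a+i\delta$, $i\delta$. If $|a|\le2s_0$ and $|j-\mu t|\le bs_0t+1$, then (11) bounds the integrand on the horizontal sides by
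$$C\exp\big(t(5bs_0^2-b\delta^2/4)\big)\le Ce^{-3bs_0^2t}.$$

We first show that $\gamma_j>0$ for $j\in J$. Choose $a$ with $\psi'(a)=j/t$. Then $|a|\le2s_0$ and $t\psi(a)-ja\ge-2bs_0^2t$. On the vertical side of $\Gamma_a$, substitute $w=a+i\xi/\sqrt t$. Dominated convergence, justified by (11), shows that this side contributes
$$(1+o(1))\frac{e^{t\psi(a)-ja}}{\sqrt{2\pi t\psi''(a)}},$$
uniformly in $j$. For large $t$, this exceeds the contribution of the horizontal sides.

Next, let $-s_0/2\le s\le0$, $j_1=\min J$ and $j_2=1+\max J$. Put
$$\mathcal I(j,a)=\frac1{2\pi i}\int_{\Gamma_a}\frac{e^{t\psi(w)+j(s-w)}}{1-e^{s-w}}\,dw.$$
Summing the geometric series and taking the residue at $w=s$, we get
$$\sum_{j\in J}\gamma_je^{js}=\mathcal I(j_1,s_0)-\mathcal I(j_2,s_0)=e^{t\psi(s)}+\mathcal I(j_1,-s_0)-\mathcal I(j_2,s_0).$$
In the last two integrals, the denominator is bounded away from zero and $e^{js}\le1$. By (11), the numerators on the vertical sides are at most $Ce^{-bs_0^2t/4}$. Hence both integrals are exponentially small.

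Setting $z=e^{\psi(s)}$, so that $F(z)=e^s$, proves the estimate on $[z_0,1]$, where $z_0=e^{\psi(-s_0/2)}<1$. On $[0,z_0]$, both $z^t$ and $\sum_j\gamma_jF(z)^j$ are nonnegative and nondecreasing, and both are exponentially small at $z_0$. ∎

### C. Construction of the stochastic matrix

*Proof of Theorem 2.* Take $K,\sigma$ from Lemma 7. We choose three constants in order.

1) By Theorem 1(a), choose $M$, independent of $T$, such that $|P^2(x,y)|\le\frac\sigma8E_K(x,y)$ for $d\ge M\sqrt T$.
2) By Theorem 1(a) and (c), choose $\beta\in(0,1/3]$ such that $\beta|P^2(x,y)|\le P(x,y)$ for $d\le M\sqrt T$ and all large factorials $T$.
3) By Theorem 1(b), fix a factorial $T\ge24$ so large that 2) and Lemma 7 apply and $P\unrhd-\frac{\beta\sigma}8E_K$.

Define
$$F(z)=\frac z{1-3\beta/4}\Big(1-\beta z+\frac\beta{4(2-z)}\Big),\qquad Q=F(P)=\frac{P-\beta P^2+\beta G/4}{1-3\beta/4}.$$
Where $d\le M\sqrt T$, the entries of $Q$ are nonnegative by 2) and Lemma 7. Elsewhere, the numerator is at least $(-\frac18-\frac18+\frac14)\beta\sigma E_K(x,y)=0$. Since $F(1)=1$, the matrix $Q$ is symmetric and stochastic.

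Let $h(\theta)=1-\beta e^\theta+\beta/(4(2-e^\theta))$. For $\theta\le0$, we have $h\ge1-\beta$ and $-\beta\le h'\le0$. Also $h''(0)=-\beta/4$. Thus $\varphi(\theta)=\log F(e^\theta)$ satisfies
$$\varphi'=1+h'/h\in[1/2,1],\qquad\varphi''(0)<0.$$
The spectrum of $B$ lies in $[0,1]$, so $B^k=P^{k/T}$. Lemma 8 with $t=k/T$ and the spectral theorem prove (b).

The bounds on $\varphi'$ also give $z\le F(z)\le\sqrt z$. Hence $B^{jT}\le Q^j\le B^{jT/2}$ in the semidefinite order, and
$$\begin{aligned}2Q^j(x,y)&=Q^j(x,x)+Q^j(y,y)-(\delta_x-\delta_y)'Q^j(\delta_x-\delta_y)\\&\ge\|\phi_x^{jT/2}\|^2-\|\phi_x^{jT/4}-\phi_y^{jT/4}\|^2.\end{aligned}$$
By (8), there is $c_0\in(0,1]$ such that $Q^j(x,y)\ge c/V(x,\sqrt j)$ for $d\le c_0\sqrt j$.

Now suppose $d>c_0\sqrt j$ and $j\ge Ad$. Put $m=\lceil72d^2/(c_0^2j)\rceil\le Cd^2/j$. Then $j/m\ge cA^2$. For a large constant $A$, we can split $j$ into $m$ integers in $[j/(2m),2j/m]$, and $r=c_0\sqrt{j/(2m)}$ is at least $6$. Since $mr/6\ge d$, Lemma 4 gives $Q^j(x,y)\ge c^m/V(x,\sqrt j)$. This proves (a). ∎

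## VI. Signed Laplacians and Uniform Eventual Positivity

We can now state the main theorem. Conditions (M), (D) and (P) are no longer standing assumptions.

**Theorem 3.** Let $L$ be the signed Laplacian of a finite connected undirected graph with degrees at most $\Delta$, and suppose $\rho(L)\le1$. The following statements are equivalent:

(a) (M), (D) and (P) hold.

(b) The family $(I-L)^k$, $k\ge1$, is Gaussian.

(c) The family $e^{-tL}$, $t>0$, is Gaussian.

The constants in each statement can be chosen to depend only on $\Delta$ and the constants in any one of the others. In particular, they do not depend on $n$ or on the number and positions of the negative edges.

One more lemma is needed. In it, and in the implications starting from (b) or (c), constants depend only on $A$ and $\Delta$.

**Lemma 9.** If $H_t=B^t$ or $H_t=e^{-tL}$ is Gaussian with constant $A$, then (D) holds and
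$$H_t(x,y)\ge-Ce^{-c(t+d)}\qquad\text{for all }t,x,y.\tag{12}$$

*Proof.* A negative entry requires $t<A(1+d)$. In that case $d^2/(t+d)\ge c(t+d)-C$, so (G1) gives (12). For large $r$ and $t=\lfloor r^2\rfloor$, (G2) and (G1) give
$$\frac{cV(x,2r)}{V(x,r)^2}\le\sum_yH_t(x,y)^2=H_{2t}(x,x)\le\frac A{V(x,r)}.$$
For bounded $r$, (D) follows from the degree bound. ∎

*Proof of Theorem 3.* First, we show that (a) implies (b). Theorem 1(a) gives (G1). Applying Theorem 2(b) to the vector $\mathbf 1$ shows that $\sum_j\gamma_j\ge1/2$ for large $k$. Hence Theorem 2 gives, for $H_t=B^t$,
$$H_t(x,y)\ge\frac{c\,e^{-Cd^2/t}}{V(x,\sqrt t)}-Ce^{-ct}\qquad\text{if }t\ge C(1+d).\tag{13}$$
If $t\ge A(1+d)$, then $t\ge A$ and $d^2/t\le t/A^2$. Also $V(x,\sqrt t)\le Ct^{\nu/2}$. For a large constant $A$, the second term in (13) is therefore at most half of the first. This proves (G2).

Second, we show that (b) implies (c). By Lemma 9, we may use (2). We have $e^{-tL}=\mathbb E\,B^N$, where $N$ is Poisson with mean $t$. By (2),
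$$V(x,\sqrt t)\le C\big(1+t/(N+1)\big)^{\nu/2}V(x,\sqrt N).$$
Each moment of $t/(N+1)$ is bounded uniformly in $t$, and $\Pr(N>2t+d)\le e^{-d}$. The Cauchy–Schwarz inequality then transfers (G1) from $B^N$ to $e^{-tL}$. For large $t$, the event $t/2\le N\le2t$ has probability at least $1/2$. Using (G2) on this event and (12) off it gives (13) for $e^{-tL}$. As before, (G2) follows.

Finally, we show that (c) implies (a). Let $H_t=e^{-tL}$. Lemma 9 gives (D).

*The margin.* Since $1-e^{-s}\le s$ for all real $s$, (G2) and (12) give, for $t\ge2A$,
$$t\,u'Lu\ge\tfrac12\sum_{x,y}H_t(x,y)(u_x-u_y)^2\ge ct^{-\nu/2}\|\nabla u\|^2-Ce^{-ct}\sum_{x,y}e^{-cd}(u_x-u_y)^2.$$
The term $(u_x-u_y)^2$ is at most $2d$ times the sum of $|\nabla u|^2$ along a shortest path. By (2), the last sum is therefore at most $C\|\nabla u\|^2$. Taking $t$ to be a large constant proves (M).

*The Poincaré inequality.* For bounded $r$, (P) follows by joining nodes to the center of the ball. So let $r$ be large, and put $t=r^2$, $\Omega=\Omega(x_0,r)$ and $V=|\Omega|$. Let $f$ take values in $[0,1]$ and vanish on at least half of $\Omega$. With $S=\{x\in\Omega:f_x=1\}$, we claim that, for a large constant $M\ge4$,
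$$|S|\le Cr^2\|\nabla f\|^2_{\Omega(x_0,4Mr)}.\tag{14}$$

Let $\chi$ be a cutoff equal to one on $\Omega(x_0,3Mr)$ and zero off $\Omega(x_0,4Mr)$. Put $g^x=\int_0^tH_s\delta_x\,ds$, so that $Lg^x=\delta_x-H_t\delta_x$. For $x\in S$, (G2) and (12) give
$$(g^x)'L(\chi f)=\sum_yH_t(x,y)(1-\chi_yf_y)\ge c_*>0,$$
with $c_*$ independent of $M$. For $g=\sum_{x\in S}g^x$, the spectral theorem gives $\varepsilon\|\nabla g\|^2\le g'Lg\le t|S|$. Using (1) and $|\nabla(\chi f)|\le\chi|\nabla f|+|\nabla\chi|$, we obtain
$$c_*|S|\le Cr|S|^{1/2}\|\nabla f\|_{\Omega(x_0,4Mr)}+\sum_{x\in S}\sum_y|\nabla g^x|_y|\nabla\chi|_y.\tag{15}$$

Let $\zeta$ be a cutoff equal to one where $2Mr\le d(x_0,\cdot)\le5Mr$ and supported where $Mr\le d(x_0,\cdot)\le6Mr$. Let $x\in S$, let $y$ be within distance one of this support, and let $s\le t$. Then $d(x,y)\ge Mr/2$ and $d^2/(s+d)\ge d/(1+\sqrt s)$. With $\tau=r/(1+\sqrt s)\ge1/2$, (G1) and (2) give
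$$|H_s(x,y)|\le C\tau^\nu e^{-cM\tau}/V\le Ce^{-cM}/V.$$
Thus $|g_y^x|\le Cr^2e^{-cM}/V$ and $|(Lg^x)_y|\le Ce^{-cM}/V$. Lemma 2 yields
$$\|\nabla(\zeta g^x)\|^2\le CM^\nu e^{-cM}r^2/V.$$
Since $\|\nabla\chi\|^2\le CM^\nu V/r^2$, each inner sum in (15) is at most $CM^\nu e^{-cM}$. For large $M$ this is below $c_*/2$, which proves (14).

We finish with Maz'ya's truncation argument (see [13]). Subtract from $u$ a median on $\Omega$, and apply (14) to $f_j=\min\{1,(2^{-j}u-1)_+\}$ for $j\in\mathbb Z$. Since $\sum_j4^j|\nabla f_j|^2\le|\nabla u|^2$,
$$\|u_+\|_\Omega^2\le16\sum_j4^j\big|\Omega\cap\{u\ge2^{j+1}\}\big|\le Cr^2\|\nabla u\|^2_{\Omega(x_0,4Mr)}.$$
The same bound holds for $u_-$, and (P) follows. ∎

**Remark 1.** After scaling, every signed Laplacian with $L\ge0$ and corank one satisfies (a) with some constants. So the eventual positivity asserted in [4, Theorem 6] is contained in Theorem 3.

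The theorem answers the second question of Section II.A. The following corollary answers the first.

**Corollary 1.** Suppose $\rho(L)\le1$ and (M), (D) and (P) hold. Then, with constants depending only on $\varepsilon,\kappa$,
$$D\le k_0\le CD,\qquad t_0\le CD.$$
Moreover, if $\dot\xi=-L\xi$ and all initial states lie in $[0,1]$, then all states lie in $[-Ce^{-ct},\,1+Ce^{-ct}]$ at every time $t\ge0$.

*Proof.* The upper bounds follow from (G2). The lower bound holds because $B^k(x,y)=0$ for $k<d(x,y)$. By (12) and (2), the row sums of $(e^{-tL})_-$ are at most $Ce^{-ct}$. Apply this to $\xi(0)$ and to $\mathbf 1-\xi(0)$. ∎

**Remark 2.** Under (D), testing $L$ with the distance from an endpoint of a diameter gives $\lambda_2\le C/D^2$. The spectral bound $\lambda_2^{-1}\log n$ is thus at least $cD^2\log n$ on every graph covered by Corollary 1.

The next example shows that the order $D$ is attained in continuous time, and that the margin cannot be replaced by semidefiniteness with corank one.

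**Example 1.** Let $L_{\rm c}$ be the Laplacian of the $n$-cycle with weights $1/4$, and let
$$L=\eta L_{\rm c}+(1-\eta)L_{\rm c}^2,\qquad0\le\eta<1.$$
Nearest neighbors have weight $1/4$, and second neighbors have weight $-(1-\eta)/16$. For every such $\eta$, we have $0\le L\le I$ with corank one. Conditions (D) and (P) hold uniformly in $n$, and $D$ is of order $n$.

Fix $\eta>0$. Then (M) holds with $\varepsilon=\eta/20$, so $t_0\le Cn$. For the reverse bound, let $f_x=\cosh(\theta x)$ for $-n/2<x\le n/2$, where $\theta>0$ solves
$$(1-\eta)\sinh^4(\theta/2)-\eta\sinh^2(\theta/2)=1.$$
Then $(L^jf)_0=1$ for $j<n/4$. The absolute row sums of $L$ are at most one, so
$$\big|(e^{-tL}f)_0-e^{-t}\big|\le2e^{\theta n/2}\sum_{j\ge n/4}t^j/j!.$$
For $t=cn$ with $c$ small, it follows that $(e^{-tL}f)_0\to0$. If $e^{-tL}$ were nonnegative, this entry would be at least $\min f=1$. Hence $t_0$ is of exact order $n$.

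Now let $\eta=0$. The Fourier eigenvalues of $L$ are $\mu_j=\sin^4(\pi j/n)$. If $e^{-tL}\unrhd0$, then $1-\cos2s\le4(1-\cos s)$ forces
$$1-e^{-t\mu_2}\le4(1-e^{-t\mu_1}).$$
Since $\mu_2/\mu_1\to16$, this fails at $t=1/(10\mu_1)$ for large $n$. Thus $t_0\ge cn^4$, although the graph and its signs are unchanged.

## VII. Conclusion

In this paper, we made the equivalence between semidefiniteness and eventual positivity uniform in the size of an undirected, bounded-degree signed network. Under a passivity margin, volume doubling and a Poincaré inequality, the influence of one node on another is positive after a time proportional to their distance. These three conditions are also necessary for the accompanying Gaussian bounds. We do not claim that they are necessary for the bound $t_0\le CD$ alone.

Two questions remain open. Our constants are not explicit, because Lemma 5 uses a limiting argument, and their optimal dependence on $\varepsilon$ is unknown. Also, Theorem 2 uses the symmetry of $L$, so an extension to the weight-balanced digraphs of [6] would require further work.

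## References

[1] D. Zelazo and M. Bürger. On the robustness of uncertain consensus networks. *IEEE Trans. Control Netw. Syst.*, 4(2):170–178, 2017.

[2] D. Noutsos and M. J. Tsatsomeros. Reachability and holdability of nonnegative states. *SIAM J. Matrix Anal. Appl.*, 30(2):700–712, 2008.

[3] C. Altafini and G. Lini. Predictable dynamics of opinion forming for networks with antagonistic interactions. *IEEE Trans. Autom. Control*, 60(2):342–357, 2015.

[4] W. Chen, D. Wang, J. Liu, Y. Chen, S. Z. Khong, T. Başar, K. H. Johansson, and L. Qiu. On spectral properties of signed Laplacians with connections to eventual positivity. arXiv:2009.03581, 2020.

[5] A. Fontan and C. Altafini. On the properties of Laplacian pseudoinverses. arXiv:2109.14587, 2021.

[6] A. Fontan, L. Wang, Y. Hong, G. Shi, and C. Altafini. Multi-agent consensus over time-invariant and time-varying signed digraphs via eventual positivity. arXiv:2203.04215, 2022.

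[7] D. Daners, J. Glück, and J. B. Kennedy. Eventually and asymptotically positive semigroups on Banach lattices. arXiv:1511.05294, 2015.

[8] J. D'Costa. Eventual nonnegativity of a matrix is in P. arXiv:2609.23839, 2026.

[9] T. Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. *Rev. Mat. Iberoam.*, 15:181–232, 1999.

[10] L. Diening, T. Scharle, and E. Süli. Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations. arXiv:2004.09341, 2020.

[11] P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\mathbb Z$. *Math. Nachr.*, 287:1106–1130, 2014.

[12] S. Keith and X. Zhong. The Poincaré inequality is an open ended condition. *Ann. of Math.*, 167:575–599, 2008.

[13] P. Hajłasz and P. Koskela. Sobolev met Poincaré. *Mem. Amer. Math. Soc.*, 145(688), 2000.

[14] N. Badr and E. Russ. Interpolation of Sobolev spaces, Littlewood–Paley inequalities and Riesz transforms on graphs. arXiv:0802.0922, 2008.

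[15] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109:399–405, 1985.

[16] J. Kinnunen and N. Shanmugalingam. Regularity of quasi-minimizers on metric spaces. *Manuscripta Math.*, 105:401–423, 2001.

[17] E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*, 86:125–145, 1984.

[18] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40:803–847, 1987.

[19] P. Auscher. Regularity theorems and heat kernel for elliptic operators. *J. London Math. Soc.*, 54:284–296, 1996.

[20] W. Hebisch and L. Saloff-Coste. On the relation between elliptic and parabolic Harnack inequalities. *Ann. Inst. Fourier*, 51:1437–1481, 2001.

[21] J. Lorenz. Zur Inversmonotonie diskreter Probleme. *Numer. Math.*, 27:227–238, 1977.

[22] V. De Angelis. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.*, 2003(16):1003–1025, 2003.
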